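\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\e}{\mathrm{e}}

\title{The Karmarkar-Karp Differencing Algorithm\\ with Three or More Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest differencing method of Karmarkar and Karp is a standard
heuristic for dividing $n$ numbers into $k$ parts with nearly equal sums.
Its average-case theory rests on an exact recursion for $k=2$. We analyze
the unmodified algorithm for fixed $k\ge3$, on independent inputs with a
positive Lipschitz density on $[0,1]$. For $k=3$ we prove that the
discrepancy is $n^{-\Theta(\ln n)}$ with probability tending to one. For
every fixed $k\ge3$ we prove that it falls below every power of $n$: with
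probability tending to one it lies between $n^{-2\ln n}$ and
$n^{-c\ln\ln n}$. In place of the exact recursion we use a mirror symmetry
of the algorithm and, for $k=3$, a contracting system of moment
inequalities, which shows that differencing renews the randomness that
sorting consumes.
\end{abstract}

\section{Introduction}

Suppose that $n$ jobs are to be shared among $k$ machines. Start with $n$
partial schedules, each containing one job. Take the two most unbalanced
schedules and combine them, the busiest machine of one with the idlest
machine of the other, the second busiest with the second idlest, and so
on. After $n-1$ such steps one schedule is left. How well balanced is it?

This procedure is the \emph{largest differencing method} (LDM) of Karmarkar
and Karp \cite{kk}. It runs in time $O(n\ln n)$ for fixed $k$, and it
supplies the first solution of Korf's complete search algorithm
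\cite{korf}. We write $L_n$ for its \emph{discrepancy}, the largest final
load minus the smallest.

For $k=2$ and uniform inputs, Yakir \cite{yakir} proved that
$\E L_n=n^{-\Theta(\ln n)}$. Boettcher and Mertens \cite{bm} derived a rate
equation from the underlying recursion and argued, without proof, that the
constant in the exponent is $1/(2\ln2)$. Both papers follow Lueker
\cite{lueker} in representing the list by partial sums of independent
exponential variables, a form that two-way differencing preserves. Some
such tool is needed. As is pointed out in \cite{bm}, the naive argument, in
which each halving of the list divides the scale by the length of the list,
applies equally to paired differencing, whose discrepancy is only of order
$1/n$ \cite{lueker}.

For $k\ge3$ the items are vectors, and the recursion no longer applies. The
known bounds of the form $n^{-c\ln n}$ concern other differencing
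algorithms, built so that they can be analyzed: the second algorithm of
\cite{kk}, a variant with cardinality constraints \cite{tsai}, and an
extension to vector balancing \cite{tmr}. For LDM itself, Michiels et al.\
\cite{michiels} bounded the worst-case performance ratio. We know of no
earlier proof, for any $k\ge3$, that its discrepancy on random inputs is
superpolynomially small.

Throughout, the inputs $X_1,\dots,X_n$ are independent with a Lipschitz
density $f$ on $[0,1]$ that is bounded away from zero. The uniform
distribution is the main example. Our first result determines the order of
$\ln L_n$ for three parts.

\begin{theorem}\label{thm:three}
Let $k=3$. There is $c>0$ such that for all large $n$, with probability at
least $1-n^{-c}$,
\begin{equation}
  n^{-2\ln n}\le L_n\le n^{-c\ln n}.
\end{equation}
\end{theorem}

The second covers any fixed number of parts.

\begin{theorem}\label{thm:all}
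Fix $k\ge3$. There is $c>0$ such that for all large $n$, with probability
at least $1-1/n$,
\begin{equation}
  n^{-2\ln n}\le L_n\le n^{-c\ln\ln n}.
\end{equation}
The upper bound also holds for $\E L_n$.
\end{theorem}

For $k\ge4$ our two bounds do not match, and we leave the true order open.

The proofs keep track of items whose conditional distribution is exactly
uniform. Extracting a uniform component from a less convenient distribution
is the resampling idea of \cite{kk}, also used in \cite{tmr}. There the
algorithm performs the resampling and sets the rejected items aside. Here
it happens only in the analysis, so the rejected items stay in the list and
interfere with the others.

Section~\ref{sec:alg} describes the algorithm and proves the lower bounds.
Section~\ref{sec:pair} shows that random items find each other in spite of
arbitrary interference, and Section~\ref{sec:any} deduces
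Theorem~\ref{thm:all}. In Section~\ref{sec:rec} we prove that for $k=3$
almost all items remain random down to the scale $n^{-c\ln n}$.
Section~\ref{sec:descent} completes the proof of Theorem~\ref{thm:three}.
One geometric lemma is proved in the Appendix.

\section{Differencing Algorithm}\label{sec:alg}

We fix $k\ge3$, put $d=k-1$, and take $n$ large. The letters $c,C$ denote
positive constants that depend only on $k$ and $f$ and may change from line
to line. \emph{Overwhelming} probability means probability at least
$1-\exp(-n^c)$. We ignore the rounding of large counts to integers.

A \emph{node} is a division of some of the inputs into $k$ parts, possibly
empty. The sum of a part is its \emph{load}. Only differences of loads
matter, so we describe a node by the vector $p\in[0,\infty)^d$ of
\emph{spacings} between its sorted loads. Its \emph{spread} is
$|p|=\sum_i p_i$ and its \emph{mirror image} is $\bar p=(p_d,\dots,p_1)$.
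The input $X_i$ is the node $(0,\dots,0,X_i)$.

A step of LDM removes the node $p$ of largest spread and the node $p'$ of
second largest spread. We call them the \emph{upper} and \emph{lower
parent}. It joins the $i$th lightest part of $p$ to the $i$th heaviest part
of $p'$ and inserts the resulting \emph{child}. For example, with $k=3$ the
inputs $4,5,6,7,8$ first give nodes with loads $(6,7,8)$ and $(0,4,5)$, and
these merge into $(11,11,8)$. Ties between spreads have probability zero.

For $r\in\mathbb R^d$ let $W(r)$ be the vector of spacings of the $k$
numbers $0,\ r_1,\ r_1+r_2,\dots,\ r_1+\dots+r_d$. The child is
$W(p-\bar p')$. Mirroring both parents mirrors the child, and mirroring a
node does not change its spread.

Let $s_t$ and $\sigma_t$ be the largest and second largest spread before
step $t$. We call $\sigma_t$ the \emph{level} and $g_t=s_t-\sigma_t$ the
\emph{gap}. After the last step we put $s_t=L_n$ and $\sigma_t=0$. Two
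partial sums of $r=p-\bar p'$ differ by at most the sum of the positive
entries of $r$, and the first and last differ by $g_t$. Hence
\begin{equation}\label{eq:child}
  g_t\le |W(p-\bar p')|\le s_t-\sum_i\min(p_i,\bar p'_i).
\end{equation}
In particular $s_t$ is nonincreasing. So is $\sigma_t$, because after step
$t$ only the child can exceed $\sigma_t$.

Let $\Lambda(y)$ be the list at the first time that $\sigma_t\le y$, and
let $T(y)$ be its largest spread. Then $T$ is nondecreasing and
$L_n\le T(y)$. We will use the following fact constantly: \emph{until
$\Lambda(y)$ is reached, a node of spread at most $y$ is not touched and
has no influence on the run.}

\begin{lemma}\label{lem:lower}
With probability $1-o(1/n)$ the following holds for every node and every
input in it that has gone through at most $\log_2n+k$ merges. The load
containing that input differs from each other load of the node by at least
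$\e^{-2\ln^2n}$.
\end{lemma}

\begin{proof}
Fix all inputs except $X_i$. For each of the first $m$ merges involving
$X_i$, record the number of the step and the order of the parts of the node
containing $X_i$. There are at most $(k!\,n)^m$ records. A record determines
the run up to the last of these merges: a recorded step uses the largest
node not containing $X_i$, and every other step uses the two largest such
nodes. For a given record, each difference in question is $X_i$ plus a
constant. The failure probability is therefore at most
$Cn\,(k!\,n)^{\log_2n+k}\,\e^{-2\ln^2n}$, and $1/\ln2<2$.
\end{proof}

A binary tree with $n$ leaves has a leaf of depth at most $\log_2n$, so
Lemma~\ref{lem:lower} gives the lower bounds in both theorems. The upper
bounds start from an explicit description of the first steps.

\begin{lemma}\label{lem:start}
With overwhelming probability the run reaches, by steps of level above
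$2n^{-1/2}$, a \emph{starting list} in which all spreads are at most
$3n^{-1/2}$. Given suitable information, $O(\sqrt n)$ of its nodes are
known. The others are independent and uniform on simplices
$\{|p|\le\Delta_i\}$, and at least $cn$ of the $\Delta_i$ lie in
$[1/n,C/n]$.
\end{lemma}

\begin{proof}
Sort the inputs in decreasing order and cut them into groups of $k$. Call
the largest member of a group its leader, and let $\Delta_i$ be the
distance from the $i$th leader to the next. Call a group complete if the
next leader exceeds $2n^{-1/2}$. With overwhelming probability all
$\Delta_i$ are at most $n^{-1/2}$, only $O(\sqrt n)$ inputs lie outside
complete groups, and $cn$ complete groups have $\Delta_i\in[1/n,C/n]$.
These are Chernoff bounds, since uniform spacings are normalized
independent exponentials and the distribution function of $f$ is
bi-Lipschitz.

A node made of fewer than $k$ inputs has an empty part, so its spread is its
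largest input. Hence LDM begins by assembling the complete groups one after
another, with one input in each part. This gives the starting list.
Condition on the leaders and on the inputs outside complete groups. The
other $d$ members of group $i$ are then independent, with density
proportional to $f$ on an interval of length $\Delta_i$. Their joint law is
a mixture that gives weight $1-O(n^{-1/2})$ to the uniform law. Reveal
which groups use the other component, and reveal those groups. The spacings
of each remaining group are uniform on $\{|p|\le\Delta_i\}$.
\end{proof}

\section{Pairing}\label{sec:pair}

We say that a list \emph{holds $M$ samples of $\nu$} if, given the
information revealed so far, $M$ designated nodes are independent with law
$\nu$. A list may hold several independent families of samples, and all its
other nodes are known. We allow auxiliary randomness and discard events
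whose complement has overwhelming probability. If $\nu\ge\phi\nu'$ for a
probability law $\nu'$ and $\phi M\ge n^c$, then $M$ samples of $\nu$ yield
$\phi M/2$ samples of $\nu'$: write $\nu$ as a mixture, reveal the
component of each sample, and reveal the samples that are not needed. We
call this \emph{thinning}.

Let $Z=(y-\zeta,y]$ with $\zeta\le y/3$. Let $\pi$ be a law on vectors in
$[0,\infty)^{d-1}$ with sum at most $y/2$, which we call \emph{marks}. We
define two laws on nodes.
\begin{itemize}
\item Under $\nu[Z,\pi]$, the spread is uniform on $Z$ and
$(p_1,\dots,p_{d-1})$ is an independent mark.
\item Under $\nu^*[h,\pi]$, the node is $W(r)$, where $(r_1,\dots,r_{d-1})$
is the difference of two independent marks and $g=r_1+\dots+r_d$ is
independent and uniform on $[0,h]$.
\end{itemize}
In both cases the node is then mirrored with probability $1/2$.

Call $\nu[Z,\pi']$ \emph{$\eta$-heavy} if for every $p'$ in its support and
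every $p$ with $|p|\ge|p'|$, merging $p$ with at least one of $p',\bar p'$
gives spread at most $|p|-\eta$. By \eqref{eq:child} this holds if all
spacings of $p'$ are at least $\eta$. For $k=3$ it always holds with
$\eta=y/3$, because one of the two choices matches the larger spacing of
$p$ with the larger spacing of $p'$.

\begin{lemma}\label{lem:pair}
There is $c_0>0$ with the following property. Let $M\le N\le n$,
\[
  m=M^3/N^2\ge\sqrt n,\qquad h=\zeta/(30N).
\]
Suppose that $\Lambda(y)$ holds $M$ samples of $\nu[Z,\pi]$ (\emph{seeds})
and $M$ samples of an $\eta$-heavy law $\nu[Z,\pi']$ (\emph{helpers}), and
has at most $N$ other nodes with spread in $Z$. Suppose also that
$\eta\ge6h$ and $\max(T(y),y)\le c_0m\eta$.

Then with overwhelming probability $T(y-\zeta)\le y$, and
$\Lambda(y-\zeta)$ holds $c_0m$ samples of $\nu^*[h,\pi]$, created at
levels in $Z$. Other families of samples, if supported below $Z$, remain
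samples independent of these.
\end{lemma}

\begin{proof}
Cut $Z$ into $10N$ cells of length $3h$ and follow the run through them
from the top. When the level first falls to the upper end of a cell, at
most one node lies above the cell. Call the cell \emph{free} if at that
time it contains no nodes other than seeds and helpers. Call a free cell a
\emph{hit} if it contains exactly the following:
\begin{itemize}
\item two seeds, exactly one of them mirrored, the higher in the middle
third of the cell and the lower at most $h$ below it;
\item if there is a node $p$ above the cell, also one helper in the top
third, whose merge with $p$ has spread at most $|p|-\eta$.
\end{itemize}

To count hits, first let the numbers of seeds and helpers be independent
Poisson variables with mean $M$. With overwhelming probability $Z$ then
contains at most $4N$ nodes, so at most $4N$ steps have their level in $Z$.
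At most $5N$ cells can fail to be free. Given the past, each free cell is a
hit with probability at least $c(M/N)^3$. A Chernoff bound for the first
$5N$ free cells gives at least $3c_0m$ hits with overwhelming probability,
for a suitable $c_0$. Conditioning both Poisson variables to equal $M$
multiplies the failure probability by $O(M)$, which is harmless.

In a hit, the node above the cell, if there is one, merges with the helper.
Call the hit \emph{blocked} if their child does not fall below the cell. In
that case the largest spread has decreased by at least $\eta-3h\ge\eta/2$.
So at most $2c_0m$ hits are blocked. In every other hit the two seeds
become the two largest nodes and merge with each other. In particular
$T(y-\zeta)\le y$.

Reveal the contents of the cells in turn, except that in an unblocked hit
we hide the gap between the seeds, their marks, and which of them is
mirrored. These variables are independent, and the child has law
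$\nu^*[h,\pi]$. Its spread is at most $y/2+h\le y-\zeta$, so the hidden
variables do not influence the rest of the run through $Z$. Neither do the
other samples below $Z$.
\end{proof}

\section{Any Number of Parts}\label{sec:any}

Two of the loads of a child differ by the gap, which is typically tiny. If
the parents have their other tiny spacings in mirrored positions, those
survive as well. So $d$ rounds of pairing can make all spacings tiny.

Put $b=1/(20d)$. A list is \emph{in state $(\phi,\ell)$} if it holds
$\phi n$ samples of the uniform law on $[0,\ell]^d$ and all its spreads are
at most $n^{1-b}\ell$. By thinning, the starting list is in state
$(c,1/(dn))$.

\begin{lemma}\label{lem:generation}
Let $\rho=1/(100d)$. If the list is in state $(\phi,\ell)$ and
$\phi^{3^d}\ge n^{-b/2}$, then with overwhelming probability it later
reaches state $(c\phi^{3^d},\rho^d\ell/n)$.
\end{lemma}

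\begin{proof}
For $0\le j\le d$ put $\ell_j=\rho^j\ell$ and $h_j=\ell_j/n$. Let $\nu_j$
be the uniform law on $[0,h_j]^j\times[0,\ell_j]^{d-j}$, mirrored with
probability $1/2$. For $j<d$ let $Z_j=(2\ell_j/3,\ell_j]$, and let $\pi_j$
be uniform on $[0,h_j]^j\times[0,\ell_j/(2d)]^{d-1-j}$. Then
$\nu_j\ge c\,\nu[Z_j,\pi_j]$. We claim that also
\begin{equation}\label{eq:minor}
  \nu^*[h_j/90,\pi_j]\ge c\,\nu_{j+1}.
\end{equation}
Given $q\in[0,h_{j+1}]^{j+1}\times[0,\ell_{j+1}]^{d-j-1}$, arrange its
partial sums in increasing order and then move the $(j+1)$st to the end.
The result is the sequence of partial sums of a vector $r$ with $W(r)=q$.
Explicitly, $g=q_1+\dots+q_{j+1}$, and for $i<d$
\[
  r_i=q_i\quad(i\le j),\qquad r_i=q_i+q_{i+1}\quad(i=j+1),\qquad
  r_i=q_{i+1}\quad(i>j+1).
\]
The map $q\mapsto(r_1,\dots,r_{d-1},g)$ is linear with determinant $\pm1$.
By the choice of $\rho$ we have $g\le h_j/90$, and each $r_i$ lies in the
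central half of the support of its triangular density. The joint density
there is at least $c\,h_j^{-(j+1)}\ell_j^{-(d-j-1)}$, which proves
\eqref{eq:minor}.

For $y\le\ell$ let $\mu_y=\nu[(2y/3,y],\pi']$, with $\pi'$ uniform on
$[y/(4d),y/(2d)]^{d-1}$. This law is $y/(4d)$-heavy, and
$\nu_0\ge c(y/\ell)^d\mu_y$. Split the given samples into $d+2$ equal
families. Thin one to $\nu[Z_0,\pi_0]$, one to each $\mu_{\ell_j}$ with
$j<d$, and the last to $\mu_{y'}$ with $y'=n^{-2b}\ell$.

Apply Lemma~\ref{lem:pair} with $N=n$ in $Z_0,\dots,Z_{d-1}$ in turn. The
helpers in $Z_j$ are samples of $\mu_{\ell_j}$. For $j\ge1$ the seeds are
obtained by thinning the output of the previous round, using
\eqref{eq:minor}. In round $j$ we have $m\ge c\phi^{3^{j+1}}n\ge
cn^{1-b/2}$, while $T(\ell_j)/\eta\le Cn^{1-b}$, so the lemma applies. We
end with $c\phi^{3^d}n$ samples of $\nu_d$, the uniform law on $[0,h_d]^d$,
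and with all spreads at most $\ell$.

It remains to lower the largest spread. The last family has
$c\phi n^{0.9}$ members. Use half as seeds and half as helpers in
$(2y'/3,y']$, which lies above the support of $\nu_d$. Here $m\ge n^{0.6}$
and $T(y')/\eta\le Cn^{2b}$. By Lemma~\ref{lem:pair}, all spreads are
afterwards at most $y'\le n^{1-b}h_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
After $J$ applications of Lemma~\ref{lem:generation} we have
$\ln(1/\phi)\le C3^{dJ}$ and $\ell\le n^{-J-1}$. So we can take
$J=\lfloor c\ln\ln n\rfloor$, and $L_n\le n^{-J}$ with overwhelming
probability. Since $L_n\le1$ always, the bound on $\E L_n$ follows.
\end{proof}

This argument stops early because the samples become a vanishing fraction
of the list. To go further we must show that the other nodes are random
too.

\section{Recursion for Three Parts}\label{sec:rec}

From now on $k=3$. We describe a node by its spread $s$, its smaller
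spacing $a\in[0,s/2]$, and its \emph{orientation}, which says whether the
smaller spacing comes first. Let the parents be $(s,a)$ and $(\sigma,a')$,
with gap $g=s-\sigma$. Up to a shift and a mirror image, the loads of the
child are
\begin{equation}\label{eq:rule}
  \{0,\,g,\,w\},\qquad
  w=\begin{cases}a-a'&\text{(aligned merge)},\\
                 s-a-a'&\text{(crossed merge)}.\end{cases}
\end{equation}
The merge is aligned when the parents have opposite orientations. We begin
with a deterministic fact.

\begin{lemma}\label{lem:det}
In the run of LDM from any list of nodes,
\begin{equation}\label{eq:two}
  s_{t+2}\le s_t-\min(g_t,\ \sigma_t/2,\ \sigma_{t+1}).
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] If $t'\ge t+2$ and $s_{t'}\le2\sigma_{t'-1}$, then
$s_{t'}\le s_t-\min(g_t,s_t/8)$.
\item[(b)] If $\Lambda(y)$ has more than $40T(y)/y$ nodes with spread in
$(y/4,y]$, then $T(y/4)\le2y$.
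\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be the sum of minima in \eqref{eq:child} at step $t$. If the child
has spread at most $\sigma_t$, or if $R\ge\sigma_t/2$, then already
$s_{t+1}$ satisfies the bound. Otherwise the child is the next upper
parent, and its spacings are $g_t$ and $\sigma_t-R>\sigma_t/2$. Applying
\eqref{eq:child} at step $t+1$ gives \eqref{eq:two}.

For (a), use \eqref{eq:two} if $\sigma_{t+1}\ge s_t/4$. If not, then
$s_{t'}\le2\sigma_{t+1}\le s_t/2$. For (b), suppose $T(y/4)>2y$. Any two
consecutive steps with levels in $(y/4,y]$ then lower $s_t$ by at least
$y/8$. There are at most $16T(y)/y+1$ such steps, and they consume all of
the nodes in question, at most two at a time.
\end{proof}

\subsection{Revealing the run}

Fix $\delta=10^{-3}$ and $Q=\lceil n^\delta\rceil$. We reveal the run in
such a way that, after each step, every node is either \emph{spent} or
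\emph{live}. A spent node is known completely. The live nodes are
conditionally independent. For each of them $(s,a)$ is uniform on a known
rectangle $I\times A$, and the orientation is an independent fair coin. We
measure the randomness of the smaller spacing by
\[
  v=\sup A/|A|\ge1,
\]
where small $v$ is good. Rectangles are produced by the following lemma,
which is proved in the Appendix.

\begin{lemma}\label{lem:box}
Let $(g,w)$ be uniform on a rectangle with sides $G$ and $D$, on which
$0\le g\le4QG$ and $|w|\le4QD$. Let $(s,a)$ be the spread and the smaller
spacing of $\{0,g,w\}$. Up to a null set, the rectangle can be cut into
countably many pieces, each of which $(g,w)\mapsto(s,a)$ maps linearly and
bijectively onto a rectangle $I\times A$ with
\[
  |A|=2^{-i}\min(G,D),\qquad |I|\ge2^{-i}\sup I/(8Q).
\]
The index $i\ge0$ of the piece containing $(g,w)$ satisfies
$\Prob(i>j)\le C2^{-j}$. No piece crosses the line $w=g$.
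\end{lemma}

The random nodes of the starting list are made live by applying the lemma
to $[0,\Delta_i]^2$, conditioned on $w<g$. Its known nodes are spent. Each
later step is revealed as follows.

\begin{enumerate}
\item Every node has a current interval for its spread, a single point if
it is spent. As long as the two intervals with the highest right endpoints
intersect, halve the longer one by revealing which half contains the
spread. This identifies the upper parent. Set it aside and find the lower
parent in the same way.

\item If both parents are live, reveal $s$. The gap $g$ is now uniform on
an interval, whose length we call $G$. Put $\gamma=\sup g/G$, and let $v^*$
be the larger of the parents' values of $v$. The merge is \emph{tight} if
$\sup g\le n^{-1/2}s$. It is \emph{good} if it is tight and
$\gamma,v^*\le Q$. If a parent is spent or the merge is not good, reveal
both parents completely. The child is then spent.

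\item In a good merge, reveal whether it is aligned or crossed, and reveal
the smaller spacing of the parent with the shorter interval $A$. Let $D$ be
the length of the other parent's interval $A$. By \eqref{eq:rule}, $(g,w)$
is uniform on a rectangle with sides $G,D$, and $\sup(a+a')\le2v^*D$.

If the merge is crossed and $\inf w>2\sup g$, the child has spread $w$ and
smaller spacing $g$. It is live, and we call it \emph{delayed}.

Otherwise $\sup|w|\le4v^*D$. This is clear for an aligned merge, and for a
crossed one it follows from $\sup(a+a')\ge s-2\sup g\ge s/2$. Reveal the
piece given by Lemma~\ref{lem:box}. The child is live, and we call it
\emph{fresh}.
\end{enumerate}
The live nodes of the starting list also count as fresh. In a good merge
only the relative orientation of the parents is revealed, so the child
again has an independent fair orientation.

If a node $z$ is halved to length $x$ in step $t$, the two intersecting
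intervals have a union of length at most $4x$. This union contains the
largest spread among the nodes being compared. Hence
\begin{equation}\label{eq:halve}
\begin{gathered}
\text{the spread of another node of the list lies within $4x$ of $|z|$,}\\
\text{and so does one of $s_t,\sigma_t$.}
\end{gathered}
\end{equation}

\subsection{Moment inequalities}

Let $z$ be a live node and $I$ its interval at birth. If $z$ is delayed,
put $u=2v^*$, with $v^*$ taken from the merge that created it. If $z$ is
fresh, put $u=2n^{-1/2}\sup I/|I|$, so that $u\le2^i$. In either case, if
$z$ is later the lower parent of a tight merge, then the upper parent has
spread
\begin{equation}\label{eq:u}
  s\le\sup I+u|I|.
\end{equation}
For a fresh node this follows from tightness. For a delayed node it holds
because $s$ is at most the spread of the upper parent of $z$, which exceeds
$|z|$ by $a+a'\le u|I|$.

The next lemma bounds the randomness lost in sorting, however the other
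nodes are placed.

\begin{lemma}\label{lem:gap}
Let $0<\alpha<1$. Given the information at the birth of $z$,
\[
  \E\big[\gamma^\alpha;\ z\text{ is the lower parent of a tight merge}\big]
  \le\frac{(30+20u)^\alpha}{1-\alpha}.
\]
\end{lemma}

\begin{proof}
Condition on all other nodes in the list. The spread $\xi$ of $z$ is still
uniform on $I$. In this proof $s_t,\sigma_t,g_t$ refer to the run of the
list \emph{without} $z$, with $t\ge1$ and $\sigma_0=\infty$. The true run
agrees with it as long as $\sigma_t>\xi$. So $z$ is the lower parent at
step $t$ exactly when $\xi$ lies in
\[
  J_t=I\cap\big(\sigma_t,\ \min(s_t,\sigma_{t-1})\big).
\]
These intervals are disjoint. Put $x_t=|J_t|$ and $H_t=s_t-\sup J_t$. A
tight merge is possible only if $J_t$ is nonempty, $s_t$ satisfies
\eqref{eq:u}, and $H_t\le n^{-1/2}s_t$. Let $\mathcal T$ be the set of such
$t$.

For $t\in\mathcal T$ we have $s_t\le2\sigma_{t-1}$ and
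$H_t\le\min(g_t,s_t/8)$. By Lemma~\ref{lem:det}(a), the intervals
$(s_t-H_t,s_t)$ with even $t\in\mathcal T$ are disjoint, and so are those
with odd $t$. All lie between $\inf I$ and $\sup I+u|I|$. Therefore
\begin{equation}\label{eq:H}
  \sum_{t\in\mathcal T}H_t\le2(1+u)|I|.
\end{equation}

If $\xi\in J_t$, no node that ever shares the list with $z$ has its spread
in $J_t$. By \eqref{eq:halve}, $G\ge\operatorname{dist}(\xi,\partial J_t)/4$.
Since $g\le H_t+x_t$ and $\sup g\le g+G$, we get
$\gamma\le5(H_t+x_t)/\operatorname{dist}(\xi,\partial J_t)$. Integrating
over $\xi$ and applying H\"older's inequality bounds the expectation by
\[
  \frac{10^\alpha}{1-\alpha}\sum_{t\in\mathcal T}
  \Big(\frac{x_t}{|I|}\Big)^{1-\alpha}\Big(\frac{H_t+x_t}{|I|}\Big)^{\alpha}
  \le\frac{10^\alpha}{1-\alpha}
  \Big(1+\sum_{t\in\mathcal T}\frac{H_t}{|I|}\Big)^\alpha.
\]
Now use \eqref{eq:H}.
\end{proof}

A large value of $v$ can be passed on in two ways: through a delayed child,
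which needs a crossed merge, or through a fresh child of much smaller
spread. To exploit the second fact we weight each node by a small power of
its spread. Put $\theta=12/\ln n$ and, summing over the whole run,
\[
  V=\E\sum_{z\text{ live}}|z|^\theta v^\alpha,\qquad
  U=\E\sum_{z\text{ delayed}}(\sup I)^\theta u^\alpha,\qquad
  \Gamma=\E\sum_{\text{tight merges}}s^\theta\gamma^\alpha .
\]

\begin{lemma}\label{lem:moments}
There is a constant $\alpha\in(0,1/2]$ for which $V+\Gamma\le Cn$.
\end{lemma}

\begin{proof}
The three sums are finite, by the cutoff $Q$ in good merges and by
Lemmas~\ref{lem:box} and~\ref{lem:gap}. There are at most $2n$ nodes, all
weights are at most $1$, and $2^\theta\to1$. By Lemma~\ref{lem:box}, the
conditional mean of $2^{i\alpha}$ tends to $1$ uniformly as $\alpha\to0$.
We claim that for small $\alpha$ and large $n$,
\begin{equation}\label{eq:system}
  \Gamma\le1.1\,U+Cn,\qquad U\le0.55\,V,\qquad
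  V\le1.1\,(\Gamma+\e^{-3}V)+Cn.
\end{equation}

The first inequality is Lemma~\ref{lem:gap}, summed over $z$. We use
$s\le2\sup I$ in a tight merge,
$(30+20u)^\alpha\le30^\alpha+20^\alpha u^\alpha$, and $u\le2^i$ for fresh
nodes.

For the second, a good merge is crossed with conditional probability $1/2$.
A delayed child contributes at most $s^\theta(2v^*)^\alpha$. This is at
most $2^{\alpha+\theta}$ times the sum of the contributions of its parents
to $V$, and each node is a parent at most once.

For the third, the starting nodes contribute $O(n)$. A delayed child has
$v=\gamma$. The smaller spacing of a fresh child is at most $\min(g,|w|)$.
So it has $v\le2^i\gamma$ if $G\le D$, and $v\le2^{i+2}v^*$ if $D<G$. In
the last case its spread is at most
\[
  \sup g+4QG\le(1+4Q)n^{-1/2}s\le n^{-1/4}s,
\]
so its weight is at most $\e^{-3}s^\theta$. In the other cases its weight
is at most $s^\theta$.

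Together the inequalities \eqref{eq:system} give $V\le0.73\,V+Cn$.
\end{proof}

Put $\kappa=\alpha\delta/4$ and
\[
  y_*=\exp(-\varepsilon\ln^2n),
\]
where the constant $\varepsilon\le\kappa/12$ will be fixed at the end.
Spreads above $y_*/2$ have weight at least $n^{-\kappa}/2$. By
Lemma~\ref{lem:moments}, the expected number of live nodes in that range
with $v>Q$ is $O(n^{1-3\kappa})$. So is the expected number of tight merges
in that range with $\gamma>Q$.

A merge of two live nodes that is not tight has $g\ge n^{-1/2}s/2$ with
conditional probability at least $1/2$. Whenever the upper parent at step
$t'$ is live, $s_{t'}\le2\sigma_{t'-1}$, since that parent is either the
child of a tight step $t'-1$ or an older node. By Lemma~\ref{lem:det}(a),
at most $C\sqrt n\ln^2n$ merges of live nodes have $g\ge n^{-1/2}s/2$ and
$s\ge y_*$. The number of spent nodes in the list grows only when two live
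nodes have a merge that is not good. We conclude that
\begin{equation}\label{eq:spent}
  \E\max_{y_*\le y\le2n^{-1/2}}\#\{\text{spent nodes in }\Lambda(y)\}
  =O(n^{1-3\kappa}).
\end{equation}

\subsection{The list at a given level}

Let $\omega$ be uniform on $[1,2]$ and independent of everything else. For
$j\ge0$ put
\[
  y_j=\omega\,(2/3)^j\,n^{-1/2},\qquad Z_j=(y_{j+1},y_j].
\]
Let $N_j$ be the number of nodes of $\Lambda(y_j)$ with spread in the
\emph{window} $Z_j$. Cut $Z_j$ into $Q^4$ equal \emph{slices}. A
\emph{tile} is the product of a slice and a dyadic interval
$A\subset[0,1]$ with $|A|\ge\e^{-3\ln^2n}$ and $\sup A\le2Q^2|A|$. Each
window has $O(Q^6\ln^2n)$ tiles.

\begin{lemma}\label{lem:tiles}
For each $j$ one can reveal information, including $\omega$, after which
every node of $\Lambda(y_j)$ is either known or uniform on a known tile of
$Z_j$. The latter nodes are independent and have fair orientations. With
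probability $1-O(n^{-\kappa})$, if $y_j\ge y_*$ then at most $n^{1-\kappa}$
known nodes have spread in $Z_j$.
\end{lemma}

\begin{proof}
Reveal the run until $\Lambda(y_j)$ appears, just before step $t$, say.
Reveal also the newest node and the node above $y_j$, if any. The value of
$t$ is specified by two conditions. One is $\sigma_{t-1}>y_j$, which
depends only on revealed information and the newest node. The other is that
at most one spread exceeds $y_j$. So the remaining live nodes are still
independent, each uniform on the part $I'\times A$ of its current rectangle
where $s\le y_j$.

Reveal all nodes outside $Z_j$. For each other live node, reveal its slice
and the dyadic interval of length $2^{\lfloor\log_2(|A|/Q)\rfloor}$ that
contains $a$. If their product is a tile contained in $I'\times A$, the
node is uniform on it. Otherwise reveal the node.

By Markov's inequality it suffices to show that the expected number of
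known nodes in $Z_j$ is $O(n^{1-3\kappa})$ on the event $y_j\ge y_*$. Spent
nodes and nodes with $v>Q$ have been counted already.

Consider next a node $z$ in $Z_j$ with $|I'|<y_jQ^{-3}$. If it is fresh and
its interval was this short at birth, then $2^i\ge Q^2/12$. The expected
number of such nodes is $O(n/Q^2)$. In all other cases
\begin{equation}\label{eq:near}
  y_j(1-4Q^{-2})\le|z|\le y_j .
\end{equation}
Indeed, if $z$ is delayed and $I$ was this short at birth, then its upper
parent exceeded $y_j$ and was within $2Q|I|$ of $|z|$. If the interval
became short by halving, \eqref{eq:near} follows from \eqref{eq:halve}. If
it became short by the cut at $y_j$, \eqref{eq:near} is immediate. Since
$\omega$ is independent of the run, the expected number of nodes satisfying
\eqref{eq:near} is $O(n/Q^2)$.

For each remaining node, the product sticks out of $I'\times A$ with
probability $O(1/Q)$. If it does not, it is a tile provided that
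$a\ge\e^{-2\ln^2n}$. This last condition follows from
Lemma~\ref{lem:lower}. A live node is built from complete groups, one of
which has gone through at most $\log_2n$ merges since it was assembled, and
that group has an input in each of the three parts.
\end{proof}

\section{Descent}\label{sec:descent}

Two things remain to be shown. Many nodes must reach each new scale, and no
single node may be left far behind, since it would absorb the others one by
one. Call an index $j$ \emph{calm} if
\[
  T(y_j)\le n^{0.9}\,y_j .
\]
Let $M_j(\beta)$ be the number of nodes counted by $N_j$ whose smaller
spacing is at most $\beta$.

\begin{lemma}\label{lem:window}
Fix $j$, and let $\beta\in(0,\infty]$ be a function of $\omega$. With
probability $1-O(n^{-\kappa})$ the following holds. If $y_j\ge y_*$,
$N_j>0$ and $j$ is calm, then steps with level in $Z_j$ create at least
\[
  c\,M_j(\beta)^3/N_j^2-n^{1-\kappa}
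\]
nodes whose smaller spacing is at most $y_jn^{-3/4}$ and whose spread lies
between $y_jn^{-1-5\delta}$ and $\min(y_{j+1},\ \beta+y_jn^{-3/4})$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:tiles} and reveal for each node whether $a\le\beta$.
The nodes of a tile with $a\le\beta$ form a class. Discard classes with
fewer than $\sqrt n$ members. Let $M_S$ be the number of nodes in the
remaining classes of slice $S$, so that
$\sum_SM_S\ge M_j(\beta)-2n^{1-\kappa}$.

In slice $S$, draw $M_S/2$ classes independently, with probabilities
proportional to their sizes, and take an unused node from each. With
overwhelming probability no class is exhausted. This gives samples of a law
$\nu[S,\pi]$ with marks at most $\beta$. Use half as seeds and half as
helpers, and reveal all other nodes.

Let $N_S$ be the total number of nodes in $S$ when the level first falls to
its upper end. It is known at that time, and $\sum_SN_S\le2N_j$ because at
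most $N_j$ steps have their level in $Z_j$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
  \sum_S\frac{M_S^3}{N_S^2}\ge
  \frac{(\sum_SM_S)^3}{(\sum_SN_S)^2}.
\end{equation}
Terms smaller than $n^{1-10\delta}$ contribute at most
$Q^4n^{1-10\delta}\le n^{1-\kappa}$ in total. In every other slice
Lemma~\ref{lem:pair} applies with $N=N_S$, since $j$ is calm. It creates
$cM_S^3/N_S^2$ children with gaps uniform on $[0,h]$, where
\[
  2y_jn^{-1-5\delta}\le h=\frac{y_j}{90Q^4N_S}\le y_jn^{-3/4}.
\]
Each child has smaller spacing at most $h$ and spread at most
$h+\min(\beta,y_j/2)$. With overwhelming probability a third of them have
spread at least $h/2$.
\end{proof}

The next lemma shows that a well populated window pulls the largest spread
down, even beyond the typical scale of its descendants. Put
$\lambda=n^{-1/5}$.

\begin{lemma}\label{lem:tail}
Fix $j$ and put $h=y_j/(90Q^4n)$. With probability $1-O(n^{-\kappa})$ the
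following holds. If $y_j\ge y_*$, $N_j\ge n^{1-\kappa/2}$, and every $j'$
with $y_{j'}\ge y_jn^{-1-5\delta}$ is calm, then
\begin{equation}\label{eq:tail}
  T(h/4)\le2h,\qquad T(\lambda h/4)\le2\lambda h .
\end{equation}
\end{lemma}

\begin{proof}
The hypothesis gives $T(y)\le\frac32n^{0.9}y$ for $h\le y\le y_j$. Each
time we use this in Lemma~\ref{lem:pair}, it is a condition on the known
nodes of $\Lambda(y)$, so no conditioning on the future is involved.

By Lemma~\ref{lem:tiles} some tile contains $2n^{1-7\delta}$ independent
nodes. Let $D$ be the length of its interval $A$. Apply
Lemma~\ref{lem:pair} to its slice with $N=n$, using half of these nodes as
helpers. The children have loads $\{0,g,w\}$, with $g$ uniform on $[0,h]$
and $w$ triangular on $[-D,D]$. When $w<0$ the spacings are $g$ and $|w|$.
Thinning gives $n^{1-22\delta}$ samples whose spacings are uniform on
$[0,h]\times[0,D/2]$, up to a fair mirroring.

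If $D>4h$, thin these to $\nu[(D/3,D/2],\pi]$ with $\pi$ uniform on
$[0,h]$, and repeat the argument. This gives $n^{1-67\delta}$ samples whose
spacings are uniform on $[0,D/(180n)]\times[0,h/2]$.

In both cases we have $n^{1-67\delta}$ samples, created at levels above
$h$. One spacing is uniform on $[0,h]$ or $[0,h/2]$. The other is
independent and uniform on $[0,h']$ for some $h'\le Q^4h$. For
$x\in\{1,\lambda\}$, a sample has spread in $(xh/4,xh]$ with probability at
least $x^2/(8Q^4)$. With overwhelming probability at least
$x^2n^{1-72\delta}$ samples do, and they belong to $\Lambda(xh)$.
Lemma~\ref{lem:det}(b) with $y=h$ now gives $T(h/4)\le2h$. Hence
$T(\lambda h)\le2n^{1/5}\lambda h$, and Lemma~\ref{lem:det}(b) applies
again with $y=\lambda h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For $x\in\{1,\lambda\}$, the starting list has $cx^2n$ nodes with spread in
$(x/(4n),x/n]$, with overwhelming probability. Its spreads are at most
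$3n^{-1/2}$. As in the last proof, \eqref{eq:tail} follows with $h=1/n$. In
particular every $j$ with $y_j\ge n^{-2.05}$ is calm.

Group the windows into \emph{blocks} of
$P=\lfloor\delta\ln n/\ln(3/2)\rfloor$ consecutive indices. Block $i$ has
upper end $Y_i=y_{iP}$, and $\frac23n^\delta\le Y_i/Y_{i+1}\le n^\delta$.
Let $B_i$ be the sum of the $N_j$ in block $i$. Some block that meets
$(1/(4n),1/n]$ has $B_i\ge cn$.

Only $O(\ln^2n)$ indices can have $y_j\ge y_*$. So with probability
$1-O(n^{-\kappa}\ln^2n)$ the statements of Lemmas~\ref{lem:window}
and~\ref{lem:tail} hold for all of them, where for $j$ in block $i$ we use
both $\beta=\infty$ and $\beta=Y_in^{-3/4}$. The rest of the proof is
deterministic. Suppose that some index with $y_j\ge y_*$ is not calm. Let
$j_0$ be the first, and write $\hat y=y_{j_0}<n^{-2.05}$.

\emph{Many nodes reach the next scale.} Suppose all indices of block $i$
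are smaller than $j_0$, and $B_i\ge n^{1-\kappa/3}$. We claim that there is
$i'>i$ with
\begin{equation}\label{eq:step}
  B_{i'}\ge c_1B_i,\qquad Y_{i'}\ge Y_i\,n^{-1-6\delta},
\end{equation}
where $c_1\in(0,1)$ does not depend on $\varepsilon$.

Lemma~\ref{lem:window} with $\beta=\infty$ gives $cB_i$ children with
spread at least $Y_in^{-1-6\delta}$ and smaller spacing at most
$\beta_i=Y_in^{-3/4}$. Each lies in a later window than the one in which it
was created, so it is counted by that window's $N_j$. These windows belong
to a bounded number of blocks. If half of the children lie below block $i$,
\eqref{eq:step} follows. Otherwise $\sum_jM_j(\beta_i)\ge cB_i$, the sum
being over block $i$. Lemma~\ref{lem:window} with $\beta=\beta_i$, summed
as in \eqref{eq:holder}, then gives $cB_i$ nodes with spread between
$Y_in^{-1-6\delta}$ and $2\beta_i$. All of these lie below block $i$, and
\eqref{eq:step} follows again.

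At most $2\varepsilon\delta^{-1}\ln n$ blocks lie above $y_*$. Fix
$\varepsilon$ so small that
$c_1^{\,2\varepsilon\delta^{-1}\ln n}\ge n^{-\kappa/4}$. Starting from the
block with $B_i\ge cn$, we can then iterate \eqref{eq:step} until we reach
a block that contains an index $j\ge j_0$. Every block on the way has
$B_i\ge n^{1-\kappa/3}$, so we can choose in it a window with
$N_j\ge n^{1-\kappa/2}$. The chosen values $y_j$ decrease by a factor of at
most $n^{1+7\delta}$ at a time. The first exceeds $\hat y\,n^{1+6\delta}$,
and the last is at most $\hat y\,n^\delta$.

\emph{No node is left behind.} Let $y_j$ be the last chosen value that is
at least $\hat y\,n^{1+6\delta}$. Then $y_j\le\hat y\,n^{2+13\delta}$.
Lemma~\ref{lem:tail} applies to $j$, and its $h$ satisfies
$4\hat y\le h\le\hat y\,n^{1+13\delta}$. If $\hat y>\lambda h/4$, then
\[
  T(\hat y)\le2h\le8n^{0.2}\,\hat y .
\]
If $\hat y\le\lambda h/4$, then
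\[
  T(\hat y)\le2\lambda h\le2n^{0.813}\,\hat y .
\]
In both cases $j_0$ is calm, a contradiction.

So every index with $y_j\ge y_*$ is calm. The last of them gives
\[
  L_n\le T(y_j)\le\tfrac32\,n^{0.9}\exp(-\varepsilon\ln^2n).
\]
Together with Lemma~\ref{lem:lower} this proves the theorem.
\end{proof}

\section{Conclusion}

The superpolynomial accuracy of LDM does not depend on the exact
solvability of the two-way case. For inputs with a positive Lipschitz
density on $[0,1]$ it holds for every fixed number of parts. For three
parts the discrepancy is $n^{-\Theta(\ln n)}$ in probability, the order
that Yakir found for the two-way mean. The reason is the contraction in
\eqref{eq:system}: a node that has lost its randomness passes the loss on
only if a fair coin allows it, or if its child is smaller by a power of
$n$.

Three questions remain. First, Theorem~\ref{thm:three} has a polynomially
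small failure probability, so for $\E L_n$ we have only the upper bound of
Theorem~\ref{thm:all}. Second, we have not determined the constant in the
exponent for $k=3$. The rule \eqref{eq:rule} is simple enough that a rate
equation in the manner of \cite{bm} may predict it. Third, we expect the
order $n^{-\Theta(\ln n)}$ for every fixed $k$. The main missing step is an
analogue of Lemma~\ref{lem:moments}. With more parts, a spacing can be
carried through many merges, or be almost determined by spreads that the
sorting has already revealed, and our argument does not control such
spacings.

\appendix
\section{Cutting into Rectangles}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Put $\mu=\min(G,D)$. The six lines
\[
  g=0,\quad w=0,\quad w=g,\quad w=-g,\quad w=2g,\quad 2w=g
\]
cut the plane into sectors. On each sector $(g,w)\mapsto(s,a)$ is a linear
bijection onto $\{0<a<s/2\}$, and each of $g,|w|$ equals one of $a$, $s-a$,
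$s$. Both $a$ and $s-2a$ are at least the distance from $(g,w)$ to the
nearest of the six lines.

For each integer $l$, cover the strip $2^l<s\le2^{l+1}$ by a grid of
rectangles with sides $2^l/(4Q)$ in the direction of $s$ and $\mu$ in the
direction of $a$. These have index $0$. Halving both sides $i$ times gives
the rectangles of index $i$, which have the dimensions stated in the lemma.
For each sector, take the maximal rectangles of this family that lie in the
image of the part of the given rectangle in that sector. Their preimages
are the pieces.

Let $x=2^{-j}$. Outside an event of probability $O(x)$, the variable $g$ is
at distance at least $10xG$ from the ends of its range, $w$ is at distance
at least $10xD$ from the ends of its range, and $(g,w)$ is at distance at
least $10x\mu$ from the six lines. We show that the rectangle of index $j$
around $(s,a)$ then lies in the image, so that $i\le j$.

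Within this rectangle $a$ changes by at most $x\mu$, and $s$ by at most
$xs/(4Q)$. Since $a\ge10x\mu$, the coordinate $a$ stays positive. So does
$s-2a$. If $a\le s/4$, this follows from $s-2a\ge s/2$. If $a>s/4$, then
$g,|w|>s/4$, hence $s/(4Q)\le4\mu$, and $s-2a$ changes by at most $6x\mu$.
Thus we stay in the sector.

If $g$ equals $a$, it changes by at most $xG$. Otherwise $g\ge s/2$, hence
$s/(4Q)\le2G$, and $g$ changes by at most $3xG$. In the same way $w$
changes by at most $3xD$. Thus we also stay in the given rectangle.
\end{proof}

\end{document}
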